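\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\begin{document}

\title{Stable Partitions and Kernel-Perfect Orientations\\ of Claw-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stable matchings of a roommates instance with strict preferences are the kernels of an oriented line graph. We study the existence of kernels when the line graph is replaced by an arbitrary claw-free graph, every edge receiving exactly one direction. We prove that such an orientation is kernel-perfect if and only if it has no induced directed odd cycle and no induced square of the directed cycle of length seven. We derive this from an extension of Tan's stable partitions, and of his criterion for the existence of a stable matching, to claw-free orientations without directed triangles. The proof combines a fixed point argument with the self-duality that underlies linear programming approaches to the stable roommates problem.
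\end{abstract}

\section{Introduction}

This paper is about the reason why stable outcomes fail to exist. A bipartite graph with strict preferences always has a stable matching, whereas an instance of the non-bipartite problem, the stable roommates problem, may have none~\cite{GaleS62}. Irving~\cite{Irving85} showed how to decide existence in polynomial time, and Tan~\cite{Tan91} explained non-existence. He proved that every instance has a stable partition, in which agents may be arranged in cycles as well as in pairs, and that a stable matching exists exactly when this partition has no odd cycle of length at least three. Thus, odd cycles of preferences are the only cause of instability (see also~\cite{AbeledoI91,Chung00}).

The problem can also be treated by linear programming~\cite{AbeledoB96,AbeledoR94}. Kamiyama~\cite{Kamiyama25} recently extended this treatment to strong stability in the presence of ties. A main tool there is self-duality: every fractional solution is both a primal and a dual optimum of one linear program. This property goes back to Roth, Rothblum, and Vande Vate~\cite{RothRV93}, and to Kunysz~\cite{Kunysz18} in the case of ties. Our starting point is the proof of \cite[Lemma~3]{Kamiyama25}. The fact behind its computation is that an edge meets at most two edges of a matching. This fact is not peculiar to matchings. The graphs in which every vertex has at most two neighbors in every independent set are precisely the claw-free graphs. We therefore ask what causes instability in this much larger class.

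The question is naturally stated in terms of kernels. The vertices of a graph are alternatives, adjacent alternatives are incompatible, and each edge is directed toward the better of its ends. A kernel is an independent set $K$ such that every vertex outside $K$ has an arc into $K$. In the line graph of a roommates instance, the kernels are the stable matchings (see~\cite{Maffray92}). A digraph is kernel-perfect if all its induced subdigraphs have kernels.

Boros and Gurvich~\cite{BorosG96} proved that an orientation of a perfect graph without directed triangles is kernel-perfect. Outside perfect graphs, characterizations are known for special classes. Borodin, Kostochka, and Woodall~\cite{BorodinKW98} treated line graphs. When no two vertices are joined in both directions, their theorem says that induced directed odd cycles are the only obstructions. In claw-free graphs there is at least one more obstruction, namely the square $C(7,2)$ of the directed cycle of length seven. It also occurs in the characterization by Galeana-S\'anchez and Olsen~\cite{GaleanaO18} for locally in- or out-semicomplete digraphs. Its underlying graph is the antihole on seven vertices. By contrast, Langlois and Meunier~\cite{LangloisM25} proved that every orientation of a longer odd antihole without directed triangles has a kernel. Pass-Lanneau, Igarashi, and Meunier~\cite{PassIM20} gave a polynomial-time algorithm for claw-free perfect graphs oriented without directed triangles. They also observed that all the kernels of an oriented claw-free graph have the same size.

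We prove that there is no further obstruction.
\begin{quote}
\emph{An orientation of a claw-free graph, with one direction on each edge, is kernel-perfect if and only if it has no induced directed odd cycle and no induced $C(7,2)$} (Theorem~\ref{theorem:perfect}).
\end{quote}
This contains the results for line graphs and for odd antiholes stated above. It also identifies the claw-free graphs in which weakly stable sets exist for all preferences with ties (Corollary~\ref{corollary:ties}).

The characterization comes from a structure theorem in the style of Tan (Theorem~\ref{theorem:partition}). Every claw-free orientation without directed triangles has a stable partition. Its components are powers of directed cycles, and a kernel exists if and only if $k+1$ divides $n$ whenever a component is the $k$th power of a cycle of length $n$. For $k=1$, this is Tan's parity condition. We do not use the structure theory of claw-free graphs. Our existence proof is topological, and it does not give a polynomial-time algorithm.

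Aharoni and Holzman~\cite{AharoniH98} obtained fractional kernels by applying Scarf's lemma to the clique constraints, and Aharoni and Fleiner~\cite{AharoniF03} derived the existence of Tan's stable partitions from the same lemma. Kir\'aly and Pap~\cite{KiralyP09} used other inequalities for independent sets in a related argument. We follow this line, but two difficulties arise.
\begin{itemize}
\item
In a line graph, every neighborhood is covered by two cliques, so the clique constraints suffice for self-duality. This is false in claw-free graphs. For example, take the square of the directed cycle on $\mathbb{Z}_{10}$, and add one vertex with arcs to the even vertices and one vertex with arcs to the odd vertices. This is an orientation of the icosahedron. The constant vector $1/3$ is a strong fractional kernel in the sense of~\cite{AharoniH98}, but its support is not a disjoint union of powers of cycles.
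\item
We cannot simply add a constraint for each neighborhood. The fixed point argument needs a worst vertex in every constraint, and a neighborhood may contain a directed cycle. We add constraints only for the acyclic subsets of neighborhoods. An extremal argument (Lemma~\ref{lemma:key}) then shows that the resulting fixed point is nevertheless self-dual.
\end{itemize}

Section~\ref{section:preliminaries} contains the definitions, and Section~\ref{section:lemmas} collects basic lemmas, including self-duality. The theorems are stated and proved in Section~\ref{section:characterization}.

\section{Preliminaries}
\label{section:preliminaries}

Let $G=(V,E)$ be a finite simple graph. We assume that $G$ is \emph{claw-free}, i.e., no vertex has three pairwise non-adjacent neighbors. Let $D$ be an \emph{orientation} of $G$, i.e., every edge receives exactly one direction. We write $u\to v$ if there is an arc from $u$ to $v$.

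The sets of neighbors, out-neighbors, and in-neighbors of a vertex $v$ are denoted by $N(v)$, $N^+(v)$, and $N^-(v)$. Adding $v$ to these sets gives $N[v]$, $N^+[v]$, and $N^-[v]$. For $x\in\mathbb{R}_+^V$ and $A\subseteq V$, we write $x(A)\coloneqq\sum_{v\in A}x(v)$. The characteristic vector of $A$ is denoted by $\chi_A$.

Let $D[A]$ be the subdigraph induced by $A$. Its \emph{components} are those of its underlying graph, and we identify a component with its vertex set. The set $A$ is \emph{acyclic} if $D[A]$ has no directed cycle. A \emph{source} (resp.\ \emph{sink}) of $A$ is a vertex of $A$ with no in-neighbor (resp.\ out-neighbor) in $A$. Every non-empty acyclic set has a source and a sink. A \emph{directed triangle} is a directed cycle of length three. It counts as an induced directed odd cycle.

\begin{definition}
A \emph{kernel} of $D$ is an independent set $K\subseteq V$ that meets $N^+[v]$ for every $v\in V$. We call $D$ \emph{kernel-perfect} if $D[A]$ has a kernel for every $A\subseteq V$.
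\end{definition}

Let $C(n,k)$ be the digraph on $\mathbb{Z}_n$ with the arcs $i\to i+j$ for $i\in\mathbb{Z}_n$ and $1\le j\le k$. Thus, $C(1,0)$ is a single vertex, and $C(n,1)$ is a directed cycle.

\begin{definition}
A \emph{ring} is a digraph isomorphic to $C(n,k)$, where either $(n,k)=(1,0)$, or $k\ge1$ and $n>3k$. Its \emph{width} is $k+1$. A ring is \emph{odd} if its width does not divide its number of vertices.
\end{definition}

\begin{definition}
A set $S\subseteq V$ is a \emph{stable partition} of $D$ if it satisfies the following conditions.
\begin{description}
\item[(P1)] Every component of $D[S]$ is a ring.
\item[(P2)] For every $u\in V\setminus S$, there is a component $C$ of $D[S]$ such that $|N^+(u)\cap C|$ is at least the width of $C$, and $N^+(u)$ meets every kernel of $C$.
\end{description}
\end{definition}

The kernels of $D$ are exactly the stable partitions whose components are single vertices. For a roommates instance on a triangle-free graph, the edges used by a stable partition in Tan's sense satisfy (P1) and (P2) in the line graph, although (P2) is somewhat more permissive than his condition.

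For a stable partition $S$, we define $x_S\in\mathbb{R}_+^V$ by $x_S(v)\coloneqq 1/(k+1)$ if $v$ lies in a component of $D[S]$ of width $k+1$, and $x_S(v)\coloneqq0$ if $v\notin S$.

\section{Useful Lemmas}
\label{section:lemmas}

In this section, we assume that $D$ has no directed triangle.

\begin{lemma}\label{lemma:acyclic}
The following statements hold.
\begin{description}
\item[(A1)] If $u\to v\to w$ and $u,w$ are adjacent, then $u\to w$.
\item[(A2)] If $Q$ is a clique and $v\in V$, then $Q\cup\{v\}$ is acyclic. In particular, $Q$ is acyclic.
\item[(A3)] If $B\subseteq N^-[v]$ and $W\subseteq N^+[v]$ are acyclic, then $B\cup W$ is acyclic.
\end{description}
\end{lemma}
\begin{proof}
{\bf (A1)} Otherwise, $u,v,w$ form a directed triangle.

{\bf (A2)} A shortest directed cycle in $D[Q\cup\{v\}]$ would be chordless and have length at least four. Such a cycle contains at most two vertices of $Q$, which is impossible.

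{\bf (A3)} By (A1), there is no arc from $N^+(v)$ to $N^-[v]$. Hence a directed cycle in $D[B\cup W]$ that meets $N^+(v)$ lies in $W$. A directed cycle in $D[B\cup W]$ that avoids $N^+(v)$ also avoids $v$, and thus lies in $B$. Neither is possible.
\end{proof}

\begin{lemma}\label{lemma:claw}
Let $c\in V$, $A\subseteq N[c]$, and $t\in A$. Then $T\coloneqq(A\setminus N[t])\cup(A\cap\{c\})$ is a clique, and every $x\in\mathbb{R}_+^V$ satisfies
\[
x(A)+x(A\cap\{c\})=x(A\cap N[t])+x(T).
\]
\end{lemma}
\begin{proof}
If $t=c$, then $T=\{c\}$. Otherwise, $A\setminus N[t]$ consists of neighbors of $c$ that are not adjacent to the neighbor $t$ of $c$. They are pairwise adjacent since $G$ is claw-free. Thus, $T$ is a clique. The equality holds because $c\in N[t]$, so the union defining $T$ is disjoint.
\end{proof}

Let ${\bf P}$ be the set of vectors $x\in\mathbb{R}_+^V$ such that
\begin{equation}\label{eq:P}
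x(N^+[v])\ge1\quad\text{and}\quad x(N^-[v])\le1\qquad(\forall v\in V).
\end{equation}

\begin{lemma}\label{lemma:kernel}
If $K$ is a kernel of $D$, then $\chi_K\in{\bf P}$.
\end{lemma}
\begin{proof}
For $v\in K$, both inequalities in \eqref{eq:P} are equalities. A vertex $v\notin K$ has an out-neighbor in $K$ and at most two neighbors in $K$. Hence it has at most one in-neighbor in $K$.
\end{proof}

The next lemma is our counterpart of the self-duality in \cite{RothRV93} and \cite[Lemma~3]{Kamiyama25}.

\begin{lemma}\label{lemma:self_dual}
Let $x,z\in{\bf P}$. Then $x(V)=z(V)$, and $x(N^+[v])=x(N^-[v])=1$ for every vertex $v$ with $z(v)>0$.
\end{lemma}
\begin{proof}
Since $u\in N^+[v]$ if and only if $v\in N^-[u]$, we have
\[
z(V)\le\sum_{v\in V}z(v)\,x(N^+[v])=\sum_{u\in V}x(u)\,z(N^-[u])\le x(V).
\]
The same chain holds with $x$ and $z$ exchanged. Hence all the inequalities in both chains are equalities, term by term.
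\end{proof}

We need two facts about rings.

\begin{lemma}\label{lemma:ring}
A ring has a kernel if and only if it is not odd.
\end{lemma}
\begin{proof}
Consider a kernel of $C(n,k)$ and a vertex $i$ in it. The next kernel vertex in the cyclic order is at least $k+1$ steps ahead by independence. It is at most $k+1$ steps ahead because the kernel meets $N^+[i+1]$. Hence $k+1$ divides $n$. Conversely, if $k+1$ divides $n$, then every residue class modulo $k+1$ is a kernel.
\end{proof}

\begin{lemma}\label{lemma:obstruction}
Every odd ring other than $C(7,2)$ has an induced directed odd cycle.
\end{lemma}
\begin{proof}
Let the ring be $C(n,k)$. If $k=1$, then it is itself a directed odd cycle. Suppose that $k\ge2$. Since $n\ge3k+1$ and $(n,k)\ne(7,2)$, we have $5(k+1)\le2n$. Let $\ell$ be the largest odd integer with $\ell(k+1)\le2n$. Then $\ell\ge5$, and hence $\ell(k-1)\ge2k+1$. The maximality of $\ell$ gives
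\[
2n\le(\ell+2)(k+1)-1\le2\ell k.
\]
Thus, $(k+1)/2\le n/\ell\le k$. For each integer $i$, put $v_i\coloneqq\lfloor in/\ell\rfloor$. Then
\[
v_{i+\ell}=v_i+n,\qquad 1\le v_{i+1}-v_i\le k,\qquad v_{i+2}-v_i\ge k+1.
\]
Modulo $n$, these are $\ell$ distinct vertices, and the only out-neighbor of $v_i$ among them is $v_{i+1}$. They induce a directed cycle of length $\ell$.
\end{proof}

\begin{lemma}\label{lemma:partition_vector}
If $S$ is a stable partition of $D$, then $x_S\in{\bf P}$.
\end{lemma}
\begin{proof}
By (P1), $x_S(N^+[v])=x_S(N^-[v])=1$ for every $v\in S$. A non-empty clique in $S$ is contained in $N^+[q]$ for its source $q$. Hence $x_S(Q)\le1$ for every clique $Q$ of $G$.

Let $u\in V\setminus S$, let $C$ be the component given by (P2), and put $W\coloneqq N^+(u)\cap C$. Then $x_S(N^+[u])\ge x_S(W)\ge1$. It remains to bound $x_S(N^-[u])$.

Suppose that $W$ has a sink $t$, and put $A\coloneqq N^-(u)\cup W$. By (A1), $A\cap N[t]\subseteq N^-[t]$. Lemma~\ref{lemma:claw} with $c=u$ gives
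\[
x_S(N^-[u])+x_S(W)=x_S(A)\le x_S(N^-[t])+1=2.
\]
Hence $x_S(N^-[u])\le1$.

Suppose that $W$ has no sink, and identify $C$ with $C(n,k)$. Cyclically consecutive vertices of $W$ are then at most $k$ steps apart. Thus, every $p\in C$ has an in-neighbor $w\in W$. Since $u\to w\to p$, we cannot have $p\to u$. Furthermore, $W$ is not a clique by (A2). Two non-adjacent vertices of $W$ and a neighbor of $u$ in $S\setminus C$ would form a claw with $u$. Hence $u$ has no in-neighbor in $S$, and $x_S(N^-[u])=0$.
\end{proof}

\section{Characterization}
\label{section:characterization}

Our theorems rest on the following lemma, whose proof is postponed to Section~\ref{section:existence}.

\begin{lemma}\label{lemma:existence}
If $D$ has no directed triangle, then $D$ has a stable partition.
\end{lemma}

\begin{theorem}\label{theorem:partition}
Let $D$ be an orientation of a claw-free graph, and assume that $D$ has no directed triangle. Then $D$ has a stable partition. Furthermore, for every stable partition $S$, the digraph $D$ has a kernel if and only if no component of $D[S]$ is an odd ring.
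\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lemma:existence}. Let $S$ be any stable partition.

Suppose that no component is odd. By Lemma~\ref{lemma:ring}, we can choose a kernel of each component. Their union is a kernel of $D[S]$, and (P2) shows that it is a kernel of $D$.

Conversely, let $K$ be a kernel of $D$. By Lemmas~\ref{lemma:kernel} and~\ref{lemma:partition_vector}, both $\chi_K$ and $x_S$ belong to ${\bf P}$. Lemma~\ref{lemma:self_dual} gives
\[
|K\cap N^-[u]|=1\quad(\forall u\in S),\qquad x_S(N^+[v])=1\quad(\forall v\in K).
\]
Thus, the sets $N^+[v]\cap S$ for $v\in K$ partition $S$, and each of them has weight $1$ under $x_S$. Each of them also lies in a single component. This is clear if $v\in S$. If $v\notin S$, then the component given by (P2) already accounts for weight $1$. Consequently, every component has integer weight. The weight of a component $C(n,k)$ is $n/(k+1)$, so no component is odd.
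\end{proof}

By Lemmas~\ref{lemma:self_dual} and~\ref{lemma:partition_vector}, the sum of $n/(k+1)$ over the components is the same for all stable partitions. Unlike the odd cycles in~\cite{Tan91}, the odd rings themselves need not be unique. In $C(10,3)$, the even vertices form a stable partition, and so do the odd vertices.

\begin{theorem}\label{theorem:perfect}
An orientation $D$ of a claw-free graph is kernel-perfect if and only if no induced subdigraph of $D$ is a directed odd cycle or is isomorphic to $C(7,2)$.
\end{theorem}
\begin{proof}
A directed triangle has no kernel. Longer directed odd cycles and $C(7,2)$ have no kernel by Lemma~\ref{lemma:ring}. Hence the condition is necessary.

Suppose that the condition holds. In particular, $D$ has no directed triangle, so it has a stable partition. By Lemma~\ref{lemma:obstruction}, no component of this partition is odd. Theorem~\ref{theorem:partition} shows that $D$ has a kernel. Since the hypotheses pass to induced subdigraphs, $D$ is kernel-perfect.
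\end{proof}

Next, we allow ties. A \emph{preference system} on $G$ is a relation $\succsim$ on adjacent vertices that induces a weak order on every clique. An independent set $K$ is \emph{weakly stable} if every $u\notin K$ has a neighbor $v\in K$ with $v\succsim u$. In the line graph of a triangle-free graph, these sets are the weakly stable matchings. An \emph{odd hole} is an induced cycle of odd length at least five, and a \emph{$7$-antihole} is an induced complement of a cycle of length seven.

\begin{corollary}\label{corollary:ties}
For a claw-free graph $G$, the following statements are equivalent.
\begin{description}
\item[(C1)] $G$ has no odd hole and no $7$-antihole.
\item[(C2)] Every orientation of $G$ without directed triangles has a kernel.
\item[(C3)] Every preference system on $G$ has a weakly stable set.
\end{description}
\end{corollary}
\begin{proof}
Theorem~\ref{theorem:perfect} shows that (C1) implies (C2).

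Suppose that (C2) holds. Break all the ties of a preference system according to one linear order on $V$, and direct every edge toward its better end. This creates no directed triangle, and every kernel of the resulting orientation is weakly stable. Hence (C3) holds.

Finally, suppose that $H\subseteq V$ is an odd hole or a $7$-antihole. Orient $H$ as a directed cycle or as $C(7,2)$, respectively. Orient $G-H$ acyclically, and direct the remaining edges toward $H$. There is no directed triangle, so we obtain a preference system without ties whose weakly stable sets are the kernels. Since no arc leaves $H$, a kernel would restrict to a kernel of $H$, contrary to Lemma~\ref{lemma:ring}. Hence (C3) implies (C1).
\end{proof}

Two examples show the limits of Theorem~\ref{theorem:perfect}.

First, the theorem fails if we forbid an induced $K_{1,4}$ instead of a claw. Consider the circulant on $\mathbb{Z}_{11}$ with arcs from $i$ to $i+1$, $i+2$, and $i+4$, which is a known example of a digraph without a kernel. Its maximal independent sets are the translates of $\{0,3,6\}$, so it has no induced $K_{1,4}$. It has no kernel because the vertex $8$ has no arc into $\{0,3,6\}$. Yet it contains none of our obstructions.
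\begin{itemize}
\item
No three steps sum to $11$. The steps of a directed cycle of length five are $4,4,1,1,1$ or $4,2,2,2,1$ in some order. Thus, two consecutive steps are both $1$ or both $2$, which gives a chord.
\item
All degrees are six. Each vertex of an induced cycle of length at least seven would be adjacent to all of the at most four remaining vertices, and these would have degree at least seven.
\item
In $C(7,2)$, every vertex has two adjacent out-neighbors. A copy containing $i$ would therefore contain $i+2$, and hence all eleven vertices.
\end{itemize}

Second, in the presence of ties, it is not enough to exclude obstructions formed by strict preferences, even in line graphs. Consider a roommates instance on a cycle with agents $\mathbb{Z}_6$ and one more agent $a$, who is adjacent to $0$ and $3$ and is indifferent between them. Each $i\in\mathbb{Z}_6$ has strict preferences, with $i+1$ first and $i-1$ last. A weakly stable matching must cover every $i$, since otherwise $i-1$ and $i$ block it. It is therefore a perfect matching of the cycle, and then $a$ blocks it together with $0$ or $3$. However, the line graph has no $7$-antihole, and every odd cycle of the instance passes through the tie at $a$.

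\subsection{Proof of Lemma~\ref{lemma:existence}}
\label{section:existence}

Assume that $D$ has no directed triangle. We consider the following constraints on $x\in\mathbb{R}_+^V$.
\begin{align}
x(A)&\le1&&(\text{$A$ is a clique}),\label{eq:clique}\\
x(A)+x(A\cap\{c\})&\le2&&(\text{$c\in V$, and $A\subseteq N[c]$ is acyclic}).\label{eq:local}
\end{align}
We call $A$ the \emph{set} of the constraint. It is acyclic in both cases. The \emph{load} of a constraint is its left-hand side divided by its right-hand side.

The next lemma is a form of Scarf's lemma as used in~\cite{AharoniF03,AharoniH98}. We include a short proof.

\begin{lemma}\label{lemma:fixed_point}
There is a vector $x\in\mathbb{R}_+^V$ satisfying \eqref{eq:clique} and \eqref{eq:local} with the following property, where $S\coloneqq\{v\in V\mid x(v)>0\}$. For every $u\in V$, some constraint holds with equality, its set $A_u$ is contained in $S\cup\{u\}$, and $u$ is a source of $A_u$.
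\end{lemma}
\begin{proof}
For $y\in[0,1]^V$ and $u\in V$, let $\lambda_u(y)$ be the maximum load at $y$ of a constraint whose set has $u$ as a source. This function is continuous, and the clique $\{u\}$ shows that $\lambda_u(y)\ge y(u)$. Hence
\[
f(y)(u)\coloneqq\max\{0,\ y(u)+1-\lambda_u(y)\}
\]
defines a continuous map $f$ from $[0,1]^V$ to itself. By Brouwer's theorem, $f$ has a fixed point $x$. Then $\lambda_u(x)\ge1$ for every $u\in V$, with equality if $u\in S$.

Consider a constraint with set $A$. If $A\cap S=\emptyset$, then its load is $0$. Otherwise, replacing $A$ by $A\cap S$ gives a constraint with the same load, and this set has a source $u\in S$. Thus, the load is at most $\lambda_u(x)=1$. Hence $x$ satisfies all the constraints, and $\lambda_u(x)=1$ for every $u\in V$. To obtain $A_u$, take a constraint attaining $\lambda_u(x)$, and intersect its set with $S\cup\{u\}$.
\end{proof}

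From now on, we fix $x$, $S$, and these constraints with their sets $A_u$. We prove that $S$ is a stable partition.

Put $W_u\coloneqq A_u\cap N[u]$. This set is acyclic, and
\begin{equation}\label{eq:W}
u\in W_u\subseteq N^+[u],\qquad x(W_u)\ge1.
\end{equation}
The inclusion holds because $u$ is a source of $A_u$. The inequality is immediate if the constraint of $u$ is of type \eqref{eq:clique}. For type \eqref{eq:local}, it follows from Lemma~\ref{lemma:claw} with $t=u$ and from \eqref{eq:clique}.

Thus, $x$ satisfies the first inequality in \eqref{eq:P}. We prove the second inequality first for acyclic sets, and then in general.

\begin{lemma}\label{lemma:acyclic_in}
The following statements hold.
\begin{description}
\item[(B1)] If $v\in V$ and $B\subseteq N^-[v]$ is acyclic, then $x(B)\le1$.
\item[(B2)] If $T$ is a clique with $x(T)=1$ and sink $s$, then $N^-[s]\cap S\subseteq T$.
\end{description}
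\end{lemma}
\begin{proof}
{\bf (B1)} By (A3), $B\cup W_v$ is an acyclic subset of $N[v]$. It contains $v$, and $B\cap W_v\subseteq\{v\}$. Hence \eqref{eq:local} gives
\[
x(B)+x(W_v)\le x(B\cup W_v)+x(v)\le2.
\]
The statement now follows from \eqref{eq:W}.

{\bf (B2)} Suppose that $p\in(N^-[s]\cap S)\setminus T$. By (A2), $T\cup\{p\}$ is an acyclic subset of $N^-[s]$. Its weight exceeds $1$, contrary to (B1).
\end{proof}

\begin{lemma}\label{lemma:key}
We have $x\in{\bf P}$.
\end{lemma}
\begin{proof}
Let $v\in V$ maximize $x(N^-[v])$, and let $m$ be the maximum. Suppose that $m>1$. By (B2) applied to $\{v\}$, we have $x(v)\ne1$. Hence $W_v\ne\{v\}$ by \eqref{eq:clique} and \eqref{eq:W}. Let $t$ be a sink of $W_v$. Then $t\ne v$, and so $v\to t$.

Put $I\coloneqq N^-(v)\cap S$ and $A\coloneqq I\cup W_v$. By (A1) and the choice of $t$,
\begin{equation}\label{eq:sink}
A\cap N[t]\subseteq N^-[t].
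\end{equation}
Lemma~\ref{lemma:claw} with $c=v$ shows that $T\coloneqq(A\setminus N[t])\cup\{v\}$ is a clique and that
\[
m+1\le m+x(W_v)=x(A)+x(v)=x(A\cap N[t])+x(T).
\]
The first term on the right is at most $m$ by \eqref{eq:sink} and the choice of $v$. The second term is at most $1$. Therefore,
\begin{equation}\label{eq:equalities}
x(A\cap N[t])=m,\qquad x(T)=1.
\end{equation}

Let $s$ be the sink of $T$. By (B2), $N^-[s]\cap S\subseteq T$. In particular, $x(N^-[s])\le1<m$, so $s\ne v$. Since $v\in T$, we have $v\to s$.

Put $J\coloneqq I\cap N[t]$. This set is disjoint from $T$. If a vertex $p\in J$ were adjacent to $s$, then $p\to v\to s$ and (A1) would give $p\in N^-[s]\cap S\subseteq T$. Thus, $J\subseteq N(v)\setminus N[s]$, and $J$ is a clique because $G$ is claw-free.

By (A2) and (A3), $J\cup W_v$ is acyclic. Hence so is its subset $A\cap N[t]$. By \eqref{eq:sink} and (B1), this subset has weight at most $1$, which contradicts \eqref{eq:equalities}. Therefore, $m\le1$. Together with \eqref{eq:W}, this proves the lemma.
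\end{proof}

For $v\in S$, put $S^+[v]\coloneqq N^+[v]\cap S$ and $S^-[v]\coloneqq N^-[v]\cap S$. Lemma~\ref{lemma:self_dual} with $z=x$ gives
\begin{equation}\label{eq:balanced}
x(S^+[v])=x(S^-[v])=1\qquad(\forall v\in S).
\end{equation}
We call a clique $T$ \emph{tight} if $T\subseteq S$ and $x(T)=1$. Since $x$ is positive on $S$, it follows from \eqref{eq:balanced} that a tight clique $T$ with source $q$ and sink $s$ satisfies
\begin{equation}\label{eq:tight}
T=S^+[q]=S^-[s].
\end{equation}

\begin{lemma}\label{lemma:split}
Let $u\in V$ be a vertex whose constraint is of type \eqref{eq:local}, with the vertex $c$. Put $B\coloneqq A_u\cap S$, and let $t$ be a sink of $B$. Then $B\cap N[t]=S^-[t]$, and $T\coloneqq(B\setminus N[t])\cup(B\cap\{c\})$ is a tight clique.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:claw}, $T$ is a clique and
\[
2=x(B)+x(B\cap\{c\})=x(B\cap N[t])+x(T).
\]
Since $B\cap N[t]\subseteq S^-[t]$, both terms on the right are at most $1$. Hence both are equal to $1$, and the lemma follows from \eqref{eq:balanced}.
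\end{proof}

\begin{lemma}\label{lemma:cliques}
For every $u\in S$, both $S^+[u]$ and $S^-[u]$ are tight cliques.
\end{lemma}
\begin{proof}
We first show that if one of these sets is a clique, then so is the other. Suppose that $S^-[u]$ is a clique, and let $q$ be its source. By \eqref{eq:balanced} and \eqref{eq:tight}, $S^+[q]=S^-[u]$. If $q=u$, we are done. Otherwise, $q\to u$. A vertex of $S^+[u]\setminus\{u\}$ adjacent to $q$ would belong to $S^+[q]=S^-[u]$ by (A1), which is impossible. Hence $S^+[u]\setminus\{u\}\subseteq N(u)\setminus N[q]$, and $S^+[u]$ is a clique because $G$ is claw-free. The converse is symmetric, since \eqref{eq:balanced}, \eqref{eq:tight}, and (A1) are invariant under reversing all arcs.

It remains to show that one of the two sets is a clique. Since $u\in S$, we have $A_u\subseteq S$. If the constraint of $u$ is of type \eqref{eq:clique}, then $S^+[u]=A_u$ by \eqref{eq:tight}. Otherwise, take $B=A_u$, $t$, and $T$ as in Lemma~\ref{lemma:split}. Recall that $u$ is a source of $B=T\cup S^-[t]$. At least one of the following cases occurs.

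{\bf Case 1.} $u\in T$. Then $u$ is the source of $T$, and $S^+[u]=T$ by \eqref{eq:tight}.

{\bf Case 2.} $u=t$. Then $S^-[u]\subseteq B$, and hence $S^-[u]=\{u\}$.

{\bf Case 3.} $u\to t$. Let $p\in S^-[u]\setminus\{u\}$. Then $p\notin B$, and so $p\notin S^-[t]$. By (A1), $p$ is not adjacent to $t$. Thus, $S^-[u]\setminus\{u\}\subseteq N(u)\setminus N[t]$, and $S^-[u]$ is a clique.
\end{proof}

The cyclic ordering in the next proof is standard for locally semicomplete digraphs~\cite{BangJensen90}.

\begin{lemma}\label{lemma:P1}
The set $S$ satisfies {\rm(P1)}.
\end{lemma}
\begin{proof}
Let $C$ be a component of $D[S]$ with at least two vertices. For every $v\in C$, we have $x(v)<1$ by \eqref{eq:clique}. Hence $S^+[v]\setminus\{v\}$ is a non-empty clique. Let $\pi(v)$ be its source. There is no $b\in S$ with $v\to b\to\pi(v)$. Thus, $v$ is the sink of the clique $S^-[\pi(v)]\setminus\{\pi(v)\}$. It follows that $\pi$ is injective, and hence is a permutation of $C$.

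List the clique $S^+[v]$ from its source to its sink as $v=y_0,y_1,\dots,y_d$. We claim that $y_{i+1}=\pi(y_i)$ for $0\le i<d$. Otherwise, $a\coloneqq\pi(y_i)$ satisfies $y_i\to a\to y_{i+1}$. Since $v=y_i$ or $v\to y_i$, we have $a\ne v$. Both $a$ and $v$ belong to the clique $S^-[y_{i+1}]$, so they are adjacent. Hence $v\to a$, directly if $i=0$ and by (A1) otherwise. Then $a$ lies in $S^+[v]$ strictly between $y_i$ and $y_{i+1}$, a contradiction.

Thus, both ends of every arc of $C$ lie in the same orbit of $\pi$. Since $C$ is connected, we can identify it with $\mathbb{Z}_n$ so that $\pi(i)=i+1$ and
\[
S^+[i]=\{i,i+1,\dots,i+d(i)\},\qquad 1\le d(i)<n.
\]
If $d(i+1)<d(i)$, then $S^+[i+1]\subseteq S^+[i]\setminus\{i\}$, contrary to \eqref{eq:balanced}. Going around $\mathbb{Z}_n$, we see that $d(i)$ is a constant $k$. Hence $C$ is $C(n,k)$. If $n\le2k$, there would be two opposite arcs, and if $2k<n\le3k$, there would be a directed triangle. Therefore, $n>3k$.
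\end{proof}

\begin{lemma}\label{lemma:P2}
The set $S$ satisfies {\rm(P2)}.
\end{lemma}
\begin{proof}
By \eqref{eq:tight}, a tight clique in a component $C$ of width $k+1$ has the form $S^+[q]$. Thus, it has exactly $k+1$ vertices, and it contains exactly one vertex of every kernel of $C$. In particular, (P2) holds for $u$ whenever $N^+(u)$ contains a tight clique.

Let $u\in V\setminus S$ and $B\coloneqq A_u\cap S$. If the constraint of $u$ is of type \eqref{eq:clique}, then $B$ is such a clique. Otherwise, take $c$, $t$, and $T$ as in Lemma~\ref{lemma:split}, and put $X\coloneqq S^-[t]$. By Lemmas~\ref{lemma:split} and~\ref{lemma:cliques}, $X$ and $T$ are tight cliques with
\[
X\cup T=B,\qquad X\cap T=B\cap\{c\}.
\]
Define
\[
W\coloneqq B\cap N(u),\qquad R\coloneqq(B\setminus N(u))\cup(B\cap\{c\}).
\]
Then $W\subseteq N^+(u)$ because $u$ is a source of $A_u$. Lemma~\ref{lemma:claw} applied to $A_u$ and its vertex $u$ shows that $R$ is a clique. If $c\in B$, then $c\in N(u)$. Hence $W\cup R=B$ and $W\cap R=B\cap\{c\}$, and so
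\begin{equation}\label{eq:exchange}
\chi_W+\chi_R=\chi_X+\chi_T.
\end{equation}

If $X$ and $T$ lie in different components, then the clique $R$ is disjoint from one of them. That tight clique is contained in $W$, and we are done.

Suppose that $X$ and $T$ lie in the same component $C$, of width $k+1$. Since $R$ is a clique in $C$, we have $|R|\le k+1$. Thus, \eqref{eq:exchange} gives $|W|\ge k+1$. For every kernel $L$ of $C$, it also gives
\[
|L\cap W|=|L\cap X|+|L\cap T|-|L\cap R|\ge1.
\]
Hence $C$ satisfies (P2) for $u$.
\end{proof}

By Lemmas~\ref{lemma:P1} and~\ref{lemma:P2}, $S$ is a stable partition. This proves Lemma~\ref{lemma:existence}.

\end{document}
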